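# Polynomial rates for nonparametric volatility density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the invariant density of the log-variance in discrete time volatility models with Gaussian noise. A polynomial rate is attainable at every point near which this density is analytic. The minimax exponent is determined exactly and is a harmonic measure.

We show that the result applies to GARCH models, with or without leverage, and to all generalized gamma convolutions. For the class containing these laws the exponent is given by a complex root of Kepler's equation, and it is attained adaptively.

## 1 Introduction

Let $X_1,\dots,X_n$ be observed log-returns of an asset, modelled as
$$X_t=\sigma_tZ_t .\tag{1.1}$$
Here the $Z_t$ are independent standard normal variables, $\sigma_t>0$, and $(\sigma,Z)$ is strictly stationary. Following Van Es, Spreij and Van Zanten (2002), we say that the model is of the *first class* if $\sigma_t$ is a function of $Z_{t-1},Z_{t-2},\dots$, and of the *second class* if the processes $\sigma$ and $Z$ are independent.

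Those authors proposed to estimate the density $f$ of $\log\sigma_t^2$, or of $p$ consecutive values of it, by kernel deconvolution. Their purpose was to detect features, such as calm and turbulent regimes, that a parametric model may hide. Their bounds give a mean squared error of order $(\log n)^{-4}$, which is the best one can expect for twice differentiable densities (Fan, 1991).

Later work obtained powers of $n$ when the characteristic function of $f$ decays at least exponentially. See Pensky and Vidakovic (1999) for independent data, Comte and Genon-Catalot (2006) and Butucea and Comte (2009) for stochastic volatility, Comte, Dedecker and Taupin (2008) for ARCH-type models, and the survey by Van Es, Spreij and Van Zanten (2009). Such decay forces $f$ to be analytic on the whole real line. It therefore fails for every GARCH model with a positive intercept, since $f$ then vanishes on a half-line. One can instead estimate a GARCH-type recursion directly, as in Deng, Shen and Chan (2026), but this presupposes that such a recursion holds.

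We show that no global smoothness is needed. Suppose that $f$ extends holomorphically to a complex region around the point $x$, and is possibly known to vanish below some level. Then in both model classes the minimax mean squared error at $x$ is
$$n^{-\omega(x)+o(1)},$$
where $\omega(x)>0$ is a harmonic measure determined by the region. In the second class we also treat the $p$-variate density at $(x_1,\dots,x_p)$. Under a corresponding condition in each variable the exponent is $\min_j\omega(x_j)$, so it does not deteriorate with the dimension.

We then prove that in GARCH models the density of $\sigma_t^2$ is holomorphic in the half-plane to the right of the lower endpoint $a$ of its support. The same holds for generalized gamma convolutions, which include the usual stochastic volatility laws. For this half-plane,
$$\omega(x)=\frac{\operatorname{Re}\zeta}{\pi},\qquad\text{where }\ \sin\zeta-\zeta=\pi\Big(\frac{e^x}{a}-1\Big).$$
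One estimator attains this exponent without knowledge of $a$ or of the model class. The exponent cannot be improved, even among generalized gamma convolutions.

The method treats deconvolution as analytic continuation of a Cauchy transform, and several of its tools are classical. The continuation formula is of the type of Carleman (1926) and Goluzin and Krylov (1933). The role of harmonic measure in continuation from noisy data is well known, see Trefethen (2020). Cauchy transforms are estimated away from the real axis in free deconvolution too (Arizmendi, Tarrago and Vargas, 2020). We also use the combination rule of Smolyak (1963) and the selection principle of Lepski (1990). The closest earlier rates are those of Butucea and Comte (2009). Their exponentially decaying case corresponds to a full horizontal strip.

## 2 Primer on Cauchy transforms and harmonic measure

Put $Y_t=\log X_t^2$ and $\tau_t=\log\sigma_t^2$. In both classes $Y_t$ is the sum of the independent variables $\tau_t$ and $\log Z_t^2$. The latter has density and characteristic function
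$$k(u)=\frac1{\sqrt{2\pi}}\exp\Big(\frac u2-\frac{e^u}2\Big),\qquad \phi_k(t)=\frac{2^{it}}{\sqrt\pi}\,\Gamma(\tfrac12+it).$$
Thus $|\phi_k(t)|=(\cosh\pi t)^{-1/2}\ge e^{-\pi|t|/2}$. For real $u$ and $\operatorname{Im}y>\pi/2$ define
$$\kappa(u,y)=i\int_0^\infty\frac{e^{it(y-u)}}{\phi_k(-t)}\,dt .$$
Then
$$|\kappa(u,y)|\le\frac1{\operatorname{Im}y-\pi/2},\qquad \mathrm E\,\kappa(u+\log Z_t^2,y)=\frac1{u-y}.\tag{2.1}$$
So the Cauchy transform $F(y)=\int f(u)(u-y)^{-1}du$ has a bounded unbiased estimator above the line $\operatorname{Im}y=\pi/2$. Since $f(x)=\operatorname{Im}F(x+i0)/\pi$, the task is to continue $F$ from that line down to $x$. If $f$ is analytic near $x$, then $F$ continues through the real axis, and $x$ becomes an interior point of its domain.

Fix $b\in[-\infty,\infty)$ and a lower semicontinuous function $d:\mathbb R\to[0,\infty]$ that vanishes on $(-\infty,b]$. Put
$$D=\{y:|\operatorname{Im}y|<d(\operatorname{Re}y)\},\qquad G=\{y:-d(\operatorname{Re}y)<\operatorname{Im}y<\pi/2\}.$$
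The density will vanish below $b$ and be holomorphic on $D$. The domain $G$ is simply connected. We estimate at points $x$ with $d(x)>0$.

Call a harmonic function $h:G\to[0,1]$ *admissible* if it has the following two properties.

1. It tends to $1$ at every point of the line $\operatorname{Im}y=\pi/2$.
2. It extends harmonically across $(-\infty,b)$ by $h(\bar y)=h(y)$.

Define
$$\omega(x)=\inf\{h(x):h\text{ admissible}\}.\tag{2.2}$$
One can think of $\omega(x)$ as the probability that planar Brownian motion, started at $x$ and reflected on $(-\infty,b)$, leaves $G$ through the upper line. We shall only use (2.2).

By the Phragmén–Lindelöf principle, every admissible $h$ satisfies
$$h(y)\ge\tfrac2\pi\operatorname{Im}y,\qquad 0<\operatorname{Im}y<\pi/2 .\tag{2.3}$$
Harnack's inequality then gives $\omega(x)>0$.

## 3 Construction of the estimators

We first replace the lower boundary of $G$ by a polygon. A *contour* consists of a point $b_0$, with $b_0<b$ or $b_0=-\infty$, and a continuous function $\gamma\le\frac12$ with finitely many linear pieces, such that

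- $\gamma=0$ on $(-\infty,b_0]$ and $\gamma>-d$ on $(b_0,\infty)$;
- $\gamma(x)<0$;
- $\gamma$ is a positive constant on $(b_0,\infty)$ outside a bounded set.

Let $\Gamma$ be the graph of $\gamma$ over $(b_0,\infty)$, and let $G_\gamma=\{\gamma(\operatorname{Re}y)<\operatorname{Im}y<\pi/2\}$.

If $b_0$ is finite, let $\Omega_\gamma$ be the conformal map of $G_\gamma$ onto $\{0<\operatorname{Re}z<1,\ \operatorname{Im}z<0\}$ that takes $(-\infty,b_0)$ to $(0,1)$, $\Gamma$ to the side $\operatorname{Re}z=0$, and the upper line to the side $\operatorname{Re}z=1$. If $b_0=-\infty$, map onto the whole strip $0<\operatorname{Re}z<1$ in the same way. The map is continuous up to the finite boundary points.

Put $h_\gamma=\operatorname{Re}\Omega_\gamma$. The Phragmén–Lindelöf principle gives
$$1-h_\gamma(y)\le\pi/2-\operatorname{Im}y,\qquad \tfrac12<\operatorname{Im}y<\pi/2.\tag{3.1}$$
Choose $\eta\in(0,1)$. By Schwarz reflection $\Omega_\gamma$ extends past the line $L=\{\operatorname{Im}y=\pi/2+\eta\}$, and by (3.1) its real part is at most $1+\eta$ on and below $L$. Set
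$$\Omega=\frac{\Omega_\gamma}{1+\eta},\qquad \lambda=\operatorname{Re}\Omega(x)\in(0,1).$$

For finite $b_0$ let $\rho_{b_0}(y)=i\sqrt{y-b_0}$, with the principal root, and let $\rho_{-\infty}=i$. This function is real on the upper side of $(-\infty,b_0)$, and is purely imaginary and nonzero at $x$. For $m=0,1,\dots$ we can therefore choose real numbers $\xi_m,\xi_m'$ such that
$$P_m(y)=\big(\xi_m+\xi_m'\rho_{b_0}(y)\big)e^{m\Omega(y)-y^2}$$
satisfies $P_m(x)=-i/\pi$. The function $P_m$ is real on $(-\infty,b_0)$. Between the graph of $\gamma$ and $L$ we have
$$|P_m(y)|\le C\exp\big(m(\operatorname{Re}\Omega(y)-\lambda)-\tfrac12(\operatorname{Re}y)^2\big).\tag{3.2}$$
Here and below $C$ and $c$ denote positive constants that may change from line to line.

With $L$ traversed from left to right, define the kernels
$$w_m(u)=\frac1{2\pi}\operatorname{Im}\int_L\frac{P_m(y)}{(u-y)(x-y)}\,dy,\qquad v_m(u)=\frac1{2\pi}\operatorname{Im}\int_L\frac{\kappa(u,y)P_m(y)}{x-y}\,dy .$$
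By (2.1) and (3.2),
$$\mathrm E\,v_m(u+\log Z_t^2)=w_m(u),\qquad \|v_m\|_\infty\le Ce^{(1-\lambda)m}.\tag{3.3}$$
The univariate estimator is $f_{nN}(x)=n^{-1}\sum_{t=1}^n v_N(Y_t)$. The integer $N$ plays the part of an inverse bandwidth.

For $\mathbf x=(x_1,\dots,x_p)$ we carry out this construction at each $x_j$, obtaining $v_{j,m}$, $w_{j,m}$ and $\lambda_j$. Put $v_{j,-1}=w_{j,-1}=0$ and $\lambda=\min_j\lambda_j$. The multivariate estimator is
$$f_{nN}(\mathbf x)=\frac1{n-p+1}\sum_{t=0}^{n-p}\ \sum_{|\mathbf m|\le N}\ \prod_{j=1}^p\big(v_{j,m_j}-v_{j,m_j-1}\big)(Y_{t+j}),\tag{3.4}$$
where $\mathbf m$ has nonnegative integer entries and $|\mathbf m|=m_1+\dots+m_p$. For $p=1$ this reduces to the previous estimator.

## 4 Asymptotics

Let $M$ be a positive continuous function on $D$. It may grow arbitrarily fast towards the boundary of $D$ and at infinity.

**Condition A.** The vector $(\tau_1,\dots,\tau_p)$ has a density $f$ with a measurable extension to $(\mathbb R\cup D)^p$ such that

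1. $f=0$ when some coordinate lies in $(-\infty,b)$;
2. $f$ is holomorphic on $D$ in each variable when the others are fixed;
3. for every $S\subset\{1,\dots,p\}$ and all $y_j\in D$, $j\in S$, the integral of $|f|$ over the real values of the remaining variables is at most $\prod_{j\in S}M(y_j)$.

For $p=1$ this says that $f$ vanishes below $b$ and is holomorphic on $D$, with $|f|\le M$ there. Nothing is assumed at the other real points.

Let $\alpha(j)$ be the strong mixing coefficients of $X$, and fix $A\ge1$. For $i=1,2$ let $\mathcal P_i$ be the set of models of class $i$ that satisfy Condition A and $\sum_{j\ge1}\alpha(j)\le A$. In $\mathcal P_1$ we always take $p=1$, see Remark 4.8. Write $\omega(\mathbf x)=\min_j\omega(x_j)$.

**Theorem 4.1.** *Uniformly over $\mathcal P_1$ and $\mathcal P_2$, the estimator (3.4) satisfies*
$$\mathrm E f_{nN}(\mathbf x)=f(\mathbf x)+O\big(N^{p-1}e^{-\lambda N}\big),\qquad \operatorname{Var}f_{nN}(\mathbf x)=O\big(n^{-1}N^{2p-2}e^{2(1-\lambda)N}\big).$$
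*For every $\varepsilon>0$ the contours and $\eta$ can be chosen, independently of $M$ and $A$, so that $\lambda>\omega(\mathbf x)-\varepsilon$. With $N=\lceil\frac12\log n\rceil$ the mean squared error is then $O(n^{-\omega(\mathbf x)+\varepsilon})$.*

No estimator has a better exponent, provided that $M$ is not too small.

**Theorem 4.2.** *There is a continuous function $M_0$ on $D$, constant if $d$ is bounded, such that for $M\ge M_0$ and $i=1,2$,*
$$\inf_{T_n}\ \sup_{\mathcal P_i}\ \mathrm E\big(T_n-f(\mathbf x)\big)^2=n^{-\omega(\mathbf x)+o(1)}.\tag{4.1}$$
*The infimum is over all estimators based on $X_1,\dots,X_n$.*

We next describe a region that is shared by the common volatility models. Let $a\ge0$.

**Condition H($a$).** The variable $\sigma_t^2-a$ is positive and has a density that extends holomorphically to $\{\operatorname{Re}z>0\}$.

The zeros of such a density are isolated, so $a$ is the lower endpoint of the support of $\sigma_t^2$. Condition H($a$) implies Condition A for $p=1$, for some $M$, with
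$$b=\log a,\qquad d(u)=\arccos(ae^{-u})\quad(u>b).\tag{4.2}$$

The first family that we consider is GARCH with leverage,
$$\sigma_t^2=\alpha_0+\sum_{j=1}^r\alpha_j(e_{t-j})X_{t-j}^2+\sum_{j=1}^r\beta_j\sigma_{t-j}^2,\qquad e_t=\operatorname{sign}Z_t .\tag{4.3}$$
The coefficients are nonnegative, $\alpha_0>0$ and $\sum\beta_j<1$. Ordinary GARCH is the case $\alpha_j(+)=\alpha_j(-)$.

The second family consists of the *generalized gamma convolutions*, defined by
$$\mathrm E\,e^{-s\sigma_t^2}=\exp\Big(-as-\int_{(0,\infty)}\log(1+s/u)\,U(du)\Big)\tag{4.4}$$
for a positive measure $U$. It contains the gamma, inverse gamma, generalized inverse Gaussian, lognormal and positive stable laws (Bondesson, 1992).

**Theorem 4.3.** *(i) Let $\sigma$ be a stationary solution of (4.3) of the first class. Assume either that $\alpha_1(\pm)>0$ and $\beta_1>0$, or that all $\beta_j$ vanish and all $\alpha_j(\pm)$ are positive. Then Condition H($a$) holds with $a=\alpha_0/(1-\sum\beta_j)$.*

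*(ii) Condition H($a$) holds under (4.4) if $U\ne0$.*

No moment condition is needed in (i). For the mixing of GARCH processes, required in the next theorem, see Boussama (1998) and Carrasco and Chen (2002).

**Theorem 4.4.** *Let $p=1$ and $0\le a<e^x$, and write $\omega_a(x)$ for the exponent belonging to (4.2).*

*(i) We have $\omega_0(x)=\frac12$. For $a>0$ we have $\omega_a(x)=\operatorname{Re}\zeta/\pi$, where $\zeta$ is the unique solution of*
$$\sin\zeta-\zeta=\pi(e^x/a-1),\qquad 0<\operatorname{Re}\zeta<\pi,\quad\operatorname{Im}\zeta<0.\tag{4.5}$$

*(ii) There is one estimator $\hat f_n(x)$ with the following property. In every model of either class with $\sum\alpha(j)<\infty$ that satisfies Condition H($a$) for some $a<e^x$,*
$$\hat f_n(x)-f(x)=O_P\big(n^{-\omega_a(x)/2+\varepsilon}\big)\quad\text{for all }\varepsilon>0.$$

*(iii) For a suitable continuous $M_0$, (4.1) remains true when the supremum is restricted to models in which $\sigma_t^2$ is a generalized gamma convolution with lower endpoint $a$.*

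**Remark 4.5.** For $e^x/a=1.1,\ 2,\ 5,\ 10$ the exponent $\omega_a(x)$ is approximately $0.19,\ 0.34,\ 0.42,\ 0.46$. As $e^x\downarrow a$ it behaves like $(2\pi)^{-1}(6\pi(e^x/a-1))^{1/3}$.

Condition H($a$) is preserved under finite mixtures, so it allows multimodal regime-switching laws. If the regimes have different lower endpoints, $f$ is still analytic outside a finite set, and Theorem 4.1 gives a polynomial rate at every other point.

**Remark 4.6.** For $b=-\infty$ and constant $d$ one finds $\omega=d/(d+\pi/2)$. This is the known exponent for $|\phi_f(t)|$ of order $e^{-d|t|}$. For $d=\infty$ one finds $\omega=1$.

Local information helps even when $f$ is globally smooth. If $\sigma_t^2$ has a gamma law, the decay of $\phi_f$ only gives the exponent $\frac12$. But $f$ is entire, so Theorem 4.1 gives a mean squared error $O(n^{-1+\varepsilon})$.

**Remark 4.7.** For estimators of convolution type, local analyticity is also necessary. Suppose that $n^{-1}\sum_tv_n(x-Y_t)$, with $\|v_n\|_\infty=O(n^C)$, has bias $O(n^{-c})$ uniformly on an open interval. Its mean $E_n=v_n*k*f$ is holomorphic and $O(n^C)$ on $|\operatorname{Im}y|<\pi/4$. By the two-constants theorem, $E_{2n}-E_n=O(n^{-c/2})$ on a fixed complex neighbourhood of the interval. Summing over $n=2^j$ shows that $f$ is analytic on the interval.

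**Remark 4.8.** In the first class the convolution structure is lost for $p\ge2$. For instance, in ARCH(1) the variable $\tau_2$ increases with $Z_1^2$, so $\operatorname{Cov}(Y_1,Y_2)>\operatorname{Cov}(\tau_1,\tau_2)$. Convolution with a product density would preserve this covariance. The bias expansion in Theorem 4.1 of Van Es, Spreij and Van Zanten (2002) rests on the same structure, so its proof covers the first class only for $p=1$.

**Remark 4.9.** We do not determine the factor $n^{o(1)}$ in (4.1). The lower bounds concern the nonparametric classes above, and not a parametric GARCH family.

## 5 Proofs

We start with four lemmas. The first two serve the upper bound and the other two the lower bounds.

**Lemma 5.1.** *For every $\varepsilon>0$ there is a contour with $h_\gamma(x)>\omega(x)-\varepsilon$.*

**Proof.** Take continuous, compactly supported functions $d_l\ge0$ that increase to $d$. For large $l$ choose a contour with $b_0=b-1/l$ and
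$$-d_l<\gamma_l\le 1/l-d_l\quad\text{on }(b_0,\infty).$$
Every compact subset of $G$ lies in $G_{\gamma_l}$ for large $l$. The functions $h_{\gamma_l}$ take values in $[0,1]$, and they extend evenly and harmonically across $(-\infty,b-1/l)$. A subsequence therefore converges locally uniformly to a harmonic function $h:G\to[0,1]$ that extends evenly across $(-\infty,b)$. By (3.1), $h$ tends to $1$ at the upper line. Hence $h$ is admissible and $h(x)\ge\omega(x)$. ∎

Let $\mathcal H$ be the space of complex functions on $\mathbb R\cup D$ that are integrable on $\mathbb R$, vanish on $(-\infty,b)$ and are holomorphic on $D$.

**Lemma 5.2.** *There is a compact set $\Lambda\subset D$ with the following property. If $\nu$ is the sum of Lebesgue measure on $\mathbb R$ and area measure on $\Lambda$, then for all $g\in\mathcal H$ and $m\ge0$,*
$$|g(x)|\le C\int|g|\,d\nu,\qquad \Big|\int w_m(u)g(u)\,du-g(x)\Big|\le Ce^{-\lambda m}\int|g|\,d\nu .$$

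**Proof.** We take $\Lambda$ symmetric about the real axis. By considering $g(y)\pm\overline{g(\bar y)}$ we may assume that $g$ is real on $\mathbb R$. The first inequality follows from the mean value property.

Let $F(y)=\int g(u)(u-y)^{-1}du$ for $\operatorname{Im}y>0$. Take a closed disc in $D$ with real centre, and replace its diameter in the integral by its lower semicircle. This continues $F$ to the interior of the disc. In the lower half of the disc the continuation equals
$$\int\frac{g(u)}{u-y}\,du+2\pi i\,g(y).$$
This formula extends $F$ to all of $D$, and it shows that $\operatorname{Im}F(x)=\pi g(x)$. Also, $F$ extends continuously to $(-\infty,b)$ and is real there.

Consider the closed region between the graph of $\gamma$ and $L$. It is the union of a compact subset of $D$ and a subset of the closed upper half-plane at positive distance from $\{u\in\mathbb R:u\ge b\}$. On the second set $|F|\le C\int_{\mathbb R}|g|$. On the first we use the formulas above, finitely many discs, and the mean value property. For large enough $\Lambda$ we obtain $|F|\le C\int|g|\,d\nu$ on the whole region.

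Apply Cauchy's formula to $FP_m$ on this region, which is allowed by (3.2):
$$F(x)P_m(x)=\frac1{2\pi i}\Big(\int_{-\infty}^{b_0}+\int_\Gamma-\int_L\Big)\frac{F(y)P_m(y)}{y-x}\,dy .$$
Now take real parts. The left side gives $g(x)$, since $P_m(x)=-i/\pi$. The integral over $(-\infty,b_0)$ is real and contributes nothing. By Fubini's theorem the term with $L$ gives $\int w_mg$. On $\Gamma$ we have $\operatorname{Re}\Omega=0$, so by (3.2) the remaining term is at most $Ce^{-\lambda m}\int|g|\,d\nu$ in modulus. ∎

**Lemma 5.3.** *Let $h$ be admissible and $0<\theta<\pi/2$. Let $q$ be entire and real on $\mathbb R$, with $q(x)\ne0$ and $|q(y)|\le Ce^{C|y|}$. Let $f_0$ be a density with $f_0(u)\ge ce^{-u^2/2}$ for $u>b$. Then there are functions $\Delta_N\in\mathcal H$, $N\ge1$, real on $\mathbb R$ and with integral zero, such that*

1. *$|\Delta_N|\le Cf_0$ on $\mathbb R$, and on $D$ the $|\Delta_N|$ are bounded by one continuous function, which can be taken constant if $d$ is bounded;*
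2. *$|\Delta_N(x)|\ge ce^{-Nh(x)}$, and $\Delta_N$ vanishes at the real zeros of $q$ in $D$;*
3. *$|\Delta_N*k|\le Ce^{-2\theta N/\pi}\,f_0*k$.*

**Proof.** Write $h=\operatorname{Re}\Phi$, with $\Phi$ holomorphic on $G$. Since $h$ is even across $(-\infty,b)$, we can take $\Phi$ real there. Reflection in the upper line extends $\Phi$ to
$$\{-d(\operatorname{Re}y)<\operatorname{Im}y<\pi+d(\operatorname{Re}y)\}\supset D,$$
with $\operatorname{Re}\Phi\ge0$ throughout. Put
$$H(y)=\big(\xi+\xi'\rho_b(y)\big)\,q(y)\,e^{-y^2-N\Phi(y)},$$
where the real unit vector $(\xi,\xi')$ is chosen so that $H(x)$ is purely imaginary. Then $|H(x)|\ge ce^{-Nh(x)}$. By (2.3),
$$|H(u+is)|\le Ce^{-2sN/\pi}e^{-3u^2/4},\qquad 0<s<\pi/2.\tag{5.1}$$

By Fatou's theorem $H$ has boundary values from above almost everywhere on $\mathbb R$. We put $H=0$ on the exceptional set. The boundary values are real on $(-\infty,b)$. Shifting the line of integration to height $\theta$ shows that $I_N=\int\operatorname{Im}H(u)\,du$ is $O(e^{-2\theta N/\pi})$.

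Let $\chi$ be the probability density proportional to $(u-x)^2q(u)^2e^{-u^2}1_{\{u>b\}}$, and set
$$\Delta_N=\operatorname{Im}H-I_N\chi .$$
On $D$ the first term extends as $(H(y)-\overline{H(\bar y)})/2i$. Since $|e^{-N\Phi}|\le1$, statements 1 and 2 follow.

The function $k$ is entire and bounded on $|\operatorname{Im}y|\le\theta$, and
$$|k(u-i\theta)|=(\cos\theta)^{-1/2}\,k(u+\log\cos\theta).$$
We shift the line of integration again, use (5.1), and translate $u$ by $\log\cos\theta$. This gives, for real $z$,
$$\Big|\int H(u)k(z-u)\,du\Big|\le Ce^{-2\theta N/\pi}\int_{\mathbb R}e^{-u^2/2}k(z-u)\,du .$$
For $u\le u'$ we have $k(z-u)\le e^{(u'-u)/2}k(z-u')$. So if $b$ is finite, the part of the last integral over $u<b$ is at most a constant times the part over $(b,b+1)$. In all cases the integral is at most $C(f_0*k)(z)$. Since also $\chi\le Cf_0$, statement 3 follows. ∎

The next lemma transfers lower bounds to the first class. It uses the familiar device of drawing fresh randomness from the remote digits of the noise, cf. Beiglböck and Lacker (2018).

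**Lemma 5.4.** *Fix $n$ and a density $f$. Let $P$ be the law of $(X_1,\dots,X_n)$ when the $\tau_t$ are i.i.d. with density $f$ and independent of $Z$. Then $P$ is a limit in total variation of laws from models of the first class in which $\tau_t$ has density $f$ and $\sum\alpha(j)\le\frac14$.*

**Proof.** Let $Q$ be the quantile function of $f$ and $K$ the distribution function of $k$. For an integer $l\geq1$ put
$$\tau_t=Q\big(lK(\log Z_{t-1}^2)\bmod1\big).$$
Then $\tau_t$ has density $f$, and $X$ is $1$-dependent. The signs of the $X_t$ are i.i.d. and independent of $Y$, so it suffices to consider $(Y_1,\dots,Y_n)$.

Fix real $y_1,\dots,y_n$. Let $B_t$ be the operator on $L^1(0,1)$ that multiplies by $k(y_t-Q(u))$ and then takes the density of the image measure under $u\mapsto K(y_t-Q(u))$. It is well defined and bounded, because $f$ is a density and $K$ is a diffeomorphism. Let
$$\Pi_lg(u)=\frac1l\sum_{j=0}^{l-1}g\Big(\frac{u+j}l\Big).$$
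Since $\tau_{t+1}$ is determined by $\tau_t$ and $Y_t$, the joint density of $(Y_1,\dots,Y_n)$ at our point is
$$\int_0^1(\Pi_lB_n\cdots\Pi_lB_1\mathbf 1)(u)\,du .$$
The contractions $\Pi_l$ converge strongly to $g\mapsto(\int g)\mathbf 1$, as one checks on continuous $g$. The joint density therefore converges to $\prod_t(f*k)(y_t)$. Scheffé's lemma finishes the proof. ∎

**Proof of Theorem 4.1.** Choose one set $\Lambda$ that serves in Lemma 5.2 for all $x_j$. By Condition A,
$$\int|f|\,d\nu^{\otimes p}\le\Big(1+\int_\Lambda M\Big)^p,$$
where the integral over $\Lambda$ is with respect to area.

Consider functionals of the form $\ell_jg=\int wg+\xi g(x_j)$, with $w$ bounded, and suppose that $|\ell_jg|\le c_j\int|g|\,d\nu$ on $\mathcal H$. Then
$$|(\ell_1\otimes\dots\otimes\ell_p)f|\le c_1\cdots c_p\int|f|\,d\nu^{\otimes p}.\tag{5.2}$$
To see this, use the bounds in one variable at a time. The function of $y_j$ obtained by applying $\ell_{j+1},\dots,\ell_p$ belongs to $\mathcal H$ for almost all $y_1,\dots,y_{j-1}$. This follows from Condition A and Fubini's theorem, with the mean value property supplying local domination.

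Put $\ell_{j,m}g=\int(w_{j,m}-w_{j,m-1})g$. By Lemma 5.2 its bound is $Ce^{-\lambda m}$. Hence
$$a_{\mathbf m}=(\ell_{1,m_1}\otimes\dots\otimes\ell_{p,m_p})f$$
satisfies $|a_{\mathbf m}|\le Ce^{-\lambda|\mathbf m|}$. The sum of the $a_{\mathbf m}$ over $\max_j m_j\le m$ equals $\int f\prod_jw_{j,m}$. By Lemma 5.2 and (5.2) this tends to $f(\mathbf x)$ as $m\to\infty$. So $\sum_{\mathbf m}a_{\mathbf m}=f(\mathbf x)$.

In the cases considered, $(Z_1,\dots,Z_p)$ is independent of $(\tau_1,\dots,\tau_p)$. By (3.3) we therefore have $\mathrm Ef_{nN}(\mathbf x)=\sum_{|\mathbf m|\le N}a_{\mathbf m}$. The modulus of the bias is at most
$$C\sum_{|\mathbf m|>N}e^{-\lambda|\mathbf m|}=O(N^{p-1}e^{-\lambda N}).$$

Again by (3.3), the term of (3.4) with index $t$ is bounded by
$$B=C\sum_{|\mathbf m|\le N}e^{(1-\lambda)|\mathbf m|}=O(N^{p-1}e^{(1-\lambda)N}).$$
Two such terms at distance $j\ge p$ have covariance at most $4B^2\alpha(j-p+1)$, see Doukhan (1994). The variance is thus at most $(2p+8A)B^2/(n-p+1)$.

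Finally, Lemma 5.1 and a small $\eta$ give $\lambda>\omega(\mathbf x)-\varepsilon$. With the stated $N$ the mean squared error is $O((\log n)^{2p-2}n^{-\lambda})$. ∎

**Proof of Theorem 4.2.** Only the lower bound remains. Let $x$ be a coordinate of $\mathbf x$ at which $\omega$ is smallest. Let $q$ be the monic polynomial whose zeros are the $x_j$ different from $x$, and let $f_0$ be proportional to $e^{-u^2/2}1_{\{u>b\}}$. Fix an admissible $h$ and $\theta\in(0,\pi/2)$, and take $N=\frac{\pi}{4\theta}\log n$.

By Lemma 5.3, $f_1=f_0+c_0\Delta_N$ is a density for a small fixed $c_0>0$. Both densities are bounded on $D$ by a function $M_0$ of the stated kind. Because $|e^{-N\Phi}|\le1$, this function can be chosen independently of $h$ and $\theta$.

Let the $\tau_t$ be i.i.d. with density $f_0$ or $f_1$, and independent of $Z$. Both models belong to $\mathcal P_2$. By statement 2 of Lemma 5.3, their $p$-variate densities at $\mathbf x$ differ by at least $ce^{-Nh(x)}$.

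By statement 3, the $\chi^2$-divergence of $f_1*k$ from $f_0*k$ is at most $Ce^{-4\theta N/\pi}=C/n$. The signs of the returns carry no information. Hence the Kullback–Leibler divergence between the two laws of $(X_1,\dots,X_n)$ is bounded, and their total variation distance is bounded away from one. The two-point method (Tsybakov, 2009, Chapter 2) shows that the minimax risk is at least
$$c\,e^{-2Nh(x)}=c\,n^{-\pi h(x)/(2\theta)} .$$
Now let $\theta\uparrow\pi/2$ and take the infimum over $h$.

For $\mathcal P_1$, apply Lemma 5.4 to $f_0$ and $f_1$ for each $n$. The marginal densities are unchanged, and the total variation distance can be kept bounded away from one. The same bound follows. ∎

**Proof of Theorem 4.3.** (i) Iterating (4.3) and using stationarity gives
$$\sigma_t^2=a+\sum_{j\ge1}\psi_j(e_{t-j})X_{t-j}^2,\qquad \sum_{j\ge1}\psi_j(e)s^j=\frac{\sum_{j\ge1}\alpha_j(e)s^j}{1-\sum_j\beta_js^j}.$$
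In the first case let $\beta_*$ solve $\sum\beta_j\beta_*^{-j}=1$. By the renewal theorem, $\psi_j(\pm)/\beta_*^j$ is bounded away from zero and infinity. In the second case $\psi_j(\pm)$ is positive for $j\le r$ and zero afterwards. In both cases, for all signs $e,e'$ and all $j<l$,
$$\psi_j(e')\psi_{l-j}(e)\ge c\,\psi_l(e),\qquad\text{and}\qquad\psi_m(e)\ge c^m\ \text{ unless }\psi_m(e)=0.\tag{5.3}$$

Put
$$T_j=\psi_j(e_{-j})X_{-j}^2,\qquad R_m=\sum_{j>m}T_j,\qquad S_j=\psi_j(e_{-j})\sigma_{-j}^2 .$$
Then $\sigma_0^2-a=R_0>0$ almost surely, and $T_j=S_jZ_{-j}^2$. By (5.3), $S_j\ge cR_j$.

Fix $\delta>0$. Since $R_m\downarrow0$, the event $\{R_0>\delta\}$ is the disjoint union of the events $E_m=\{R_m\le\delta<R_{m-1}\}$. Only indices $m$ with $\psi_m\ne0$ matter.

Condition on $e_{-1},\dots,e_{-m}$ and on $Z_{-j}$, $j>m$, and suppose that $R_m\le\delta$. The conditional density of $(T_1,\dots,T_m)$ is
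$$\prod_{j=1}^m(2\pi)^{-1/2}\,t_j^{-1/2}S_j^{-1/2}\exp\Big(-\frac{t_j}{2S_j}\Big).\tag{5.4}$$
Here $S_m\ge ac^m$ is a constant. For $j<m$, $S_j$ is an affine function of $t_{j+1},\dots,t_m$ with nonnegative coefficients.

On $E_m$ we write $z=R_0-\delta$ and
$$t_j=zu_j\quad(j<m),\qquad t_m=\delta-R_m+zu_m,$$
where $u_j\ge0$ and $\sum u_j=1$. The conditional density of $R_0-\delta$ on $E_m$, say $g_m(z)$, is $z^{m-1}$ times the integral of (5.4) over this simplex. For $j<m$ we have $S_j=A_j+zB_j$ with $B_j\ge0$. The inequality $S_j\ge cR_j$ at $z=0$ gives $A_j\ge c\delta$.

The formula for $g_m$ is holomorphic in $\operatorname{Re}z>0$. There $|t_j|\ge|z|u_j$ for all $j$, and $|S_j|\ge c\delta$ for $j<m$. Moreover $\operatorname{Re}(t_j/S_j)\ge0$. This is clear for $j=m$, and for $j<m$ it follows from $t_j/S_j=u_j/(A_j/z+B_j)$. Dirichlet's integral now gives
$$|g_m(z)|\le\frac{C^m|z|^{m/2-1}}{\Gamma(m/2)},$$
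with a nonrandom constant $C$ that depends on $\delta$.

Hence $\sum_m\mathrm E[g_m(z);R_m\le\delta]$ converges locally uniformly on $\operatorname{Re}z>0$. On $(0,\infty)$ it is the density of $R_0-\delta$. As $\delta$ is arbitrary, Condition H($a$) follows.

(ii) Let $W=\sigma_t^2-a$. By (4.4), its Laplace transform $\mathcal L$ extends to $\mathbb C\setminus(-\infty,0]$. Fix $\theta\in(\pi/2,\pi)$. The function
$$-\frac{\mathcal L'(s)}{\mathcal L(s)}=\int\frac{U(du)}{s+u}$$
tends to zero uniformly as $s\to\infty$ in $|\arg s|\le\theta$. Also $|\mathcal L|\le1$ for $\operatorname{Re}s\ge0$. Integrating horizontally from the imaginary axis, we find for every $\varepsilon>0$ that $|\mathcal L(s)|\le e^{\varepsilon|\operatorname{Re}s|}$ for large $s$ in this sector.

In the inversion formula
$$\mathrm E(z-W)_+=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{sz}\mathcal L(s)\,\frac{ds}{s^2},\qquad z>0,$$
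we may therefore replace the line by the two rays $1+e^{\pm i\theta}[0,\infty)$. The new integral is holomorphic for $|\arg z|<\theta-\pi/2$, and its second derivative is the density of $W$. Let $\theta\uparrow\pi$. There is no atom at zero, since $U\ne0$ implies $\mathcal L(\infty)=0$. ∎

**Proof of Theorem 4.4.** (i) For $a=0$ the domain $G$ is the strip $|\operatorname{Im}y|<\pi/2$, and the smallest admissible function is $\frac12+\operatorname{Im}y/\pi$.

For $a>0$ the exponential maps $G$ onto the union of the open first quadrant and the half-plane to the right of $a$. This polygon has angle $\pi/2$ at $0$ and angle $3\pi/2$ at $a$. Let $\Sigma$ be the half-strip in (4.5), and consider
$$\zeta\mapsto a\Big(1+\frac{\sin\zeta-\zeta}{\pi}\Big).\tag{5.5}$$
The variable $s=\cos\zeta$ ranges over the upper half-plane. The derivative of (5.5) with respect to $s$ is $\frac a\pi\sqrt{(1-s)/(1+s)}$, and $s=-1,1$ are sent to $0,a$. By the Schwarz–Christoffel formula, (5.5) maps $\Sigma$ conformally onto the polygon. The segment $(0,\pi)$ corresponds to $(0,a)$, and the side $\operatorname{Re}\zeta=\pi$ corresponds to the positive imaginary axis.

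It follows that $\operatorname{Re}\zeta/\pi$ is admissible. Any admissible function, transported to $\Sigma$ and reflected in $(0,\pi)$, is a bounded nonnegative harmonic function on $0<\operatorname{Re}\zeta<\pi$ with boundary value $1$ on the right side, except possibly at $\pi$. By the extended maximum principle it is at least $\operatorname{Re}\zeta/\pi$. This proves (i).

The imaginary part of (4.5) reads $\cos\operatorname{Re}\zeta=\operatorname{Im}\zeta/\sinh\operatorname{Im}\zeta$. So $\omega_a(x)\to\frac12$ as $a\downarrow0$, and $a\mapsto\omega_a(x)$ is continuous on $[0,e^x)$.

(ii) Let $s_n=\sqrt{\log n}$ and
$$\hat a=-\frac1{s_n}\log\Big|\frac1n\sum_{t=1}^n\cos\big(\sqrt{2s_n}\,X_t\big)\Big| .$$
The average has mean $\mathrm Ee^{-s_n\sigma_t^2}=e^{-(a+o(1))s_n}$ and variance $O(1/n)$. Hence $\hat a\to a$ in probability.

Fix $\varepsilon>0$, and consider a contour chosen for a given $a$. The part of $\Gamma$ with $\operatorname{Im}y\le0$ is a compact subset of $D$, and $b_0<\log a$ or $b_0=-\infty$. The same contour can therefore be used for all $a'$ near $a$. By Theorem 4.1 and the continuity of $\omega_a(x)$, each $a\in[0,e^x)$ has a neighbourhood and an estimator whose error is $O_P(n^{-\omega_{a'}(x)/2+\varepsilon})$ under H($a'$), for every $a'$ in that neighbourhood.

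Partition $[0,e^x)$ into a locally finite family of intervals, each with closure inside one such neighbourhood. Use the estimator attached to the interval that contains $\hat a$, and use zero if $\hat a\ge e^x$. With probability tending to one, the selected interval is among the finitely many whose closure contains the true $a$. The error is thus $O_P(n^{-\omega_a(x)/2+\varepsilon})$.

Call this estimator $f_n^{(j)}$ when $\varepsilon=1/j$. Put $\hat\omega=\omega_{\hat a}(x)$, with $\hat\omega=0$ if $\hat a\ge e^x$. Let $J$ be the largest $j\le n$ such that
$$|f_n^{(j)}-f_n^{(i)}|\le n^{-\hat\omega/2+2/i}\quad\text{for all }i<j,$$
and set $\hat f_n(x)=f_n^{(J)}$. Since $\hat\omega\to\omega_a(x)$ in probability, each fixed $j$ passes this test with probability tending to one. In that case $J\ge j$ and $|\hat f_n(x)-f_n^{(j)}|\le n^{-\hat\omega/2+2/j}$. So the error of $\hat f_n(x)$ is $O_P(n^{-\omega_a(x)/2+3/j})$ for every $j$.

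(iii) We repeat the proof of Theorem 4.2 with two generalized gamma convolutions. Let $W_0$ have Laplace transform $\mathcal L_0(s)=1/(1+\sqrt s)$. Its density is
$$\int_0^\infty e^{-uz}\frac{\sqrt u}{\pi(1+u)}\,du .$$
This is holomorphic for $\operatorname{Re}z>0$, and at least $c(1+z)^{-3/2}$ for $z>0$. Let $f_0$ be the density of $\log(a+W_0)$.

Apply Lemma 5.3 with this $f_0$, with $q(y)=(e^y-a)^3$, and with the minimal admissible function found in (i). Thus $\Phi=\zeta/\pi$ if $a>0$, and $\Phi=\frac12-iy/\pi$ if $a=0$. Put
$$f_1=f_0+c_0N^{-2}\Delta_N .$$
The factor $N^{-2}$ changes the lower bound only by a power of $\log n$. It remains to show that $f_1$ corresponds to a law of the form (4.4) for all small $c_0\ge0$, uniformly in $N$.

In the variable $z=e^y-a$ the perturbation is $g(z)=\Delta_N(\log(a+z))/(a+z)$. For $a>0$ and $\operatorname{Re}z\ge0$, (5.5) gives
$$\frac{d\zeta}{dz}=-\frac{\pi}{2a\sin^2(\zeta/2)},\qquad |\sin(\zeta/2)|\ge c\min(1,|z|^{1/3}).$$
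So for $j=1,2$ the $j$th derivatives of $\Phi$ and $\rho_b$ with respect to $z$ are $O(1+|z|^{-j})$. The same is clear for $a=0$. Furthermore $q=z^3$, and $e^{-y^2}$ decays faster than any power of $z$ at infinity, and also at zero if $a=0$. Hence $g$ is $C^2$ on the closed right half-plane, with
$$g(0)=g'(0)=0,\qquad |g^{(j)}(z)|\le CN^2(1+|z|)^{-3}\quad(j=0,1,2).$$

Let $\ell(s)=N^{-2}\int_0^\infty e^{-sz}g(z)\,dz$. Turning the path to the negative or positive imaginary axis continues $\ell$ to $\mathbb C\setminus(-\infty,0]$, with $\ell$ and $\ell'$ continuous up to both sides of the cut. Two integrations by parts give
$$|\ell(s)|+|\ell'(s)|\le C(1+|s|)^{-2}.$$

Under $f_1$ the Laplace transform of $\sigma_t^2-a$ is $\mathcal L_1=\mathcal L_0(1+R)$, where $R(s)=c_0(1+\sqrt s)\ell(s)$. For small $c_0$ we have $|R|\le\frac12$ and $|R'(s)|\le Cc_0|s|^{-1/2}(1+|s|)^{-1}$. Consider
$$\mu(s)=-\frac{\mathcal L_1'(s)}{\mathcal L_1(s)}=\frac1{2\sqrt s\,(1+\sqrt s)}-\frac{R'(s)}{1+R(s)} .$$
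At $s=-u+i0$ the first term has imaginary part $-1/(2\sqrt u\,(1+u))$. For small $c_0$ we therefore have $\operatorname{Im}\mu(-u+i0)<0$ for all $u>0$.

Since $\mu$ is $O(|s|^{-1/2})$ at zero and $O(|s|^{-1})$ at infinity, Cauchy's formula gives
$$\mu(s)=\int\frac{U(du)}{s+u},\qquad U(du)=-\frac1\pi\operatorname{Im}\mu(-u+i0)\,du .$$
The measure $U$ is positive. Integrating and using $\mathcal L_1(0)=1$ yields (4.4). ∎
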